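# Optimal Layer-Wise Low-Rank Compression under Worst-Case Lipschitz Activations: An Eckart–Young Theorem for Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank factorization is a standard way to shrink a neural network, and choosing the ranks requires a bound on the output error. For bias-free feed-forward networks with Lipschitz activations that fix zero, Guo and Yu bound the error of layer-wise SVD truncation by a product of spectral norms times a sum of relative truncation errors. That bound ignores how consecutive layers interact, and it does not say whether other matrices of the same ranks would do better.

We define a quantity Γ from the weights and ranks, and construct low-rank weights with error at most ε‖X⁰‖ for every ε > Γ, using one weighted SVD per layer. Γ never exceeds the earlier bound with its sum replaced by a maximum, and it can be exponentially smaller than even that.

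In the worst case over activations, Γ is exactly the optimal error for every choice of weights in two settings: unrestricted vector-valued Lipschitz activations, and channel-wise activations acting across at least twice as many positions as the network width. For ordinary element-wise activations at depth L, it is optimal within a factor 4^L, independently of width and weights, and a gap exponential in L can occur. Valid upper bounds on Γ are cheap to compute, but we do not give an efficient algorithm for Γ itself.

## 1 Introduction

Modern networks are often too large for the devices that must run them. Among the usual remedies, low-rank factorization offers a simple control: one rank per layer. For a single matrix, the Eckart–Young–Mirsky theorem gives both the best error at each rank and a matrix that attains it. We look for the corresponding statement for a deep nonlinear network.

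Our starting point is Theorem 1 of [Guo and Yu, 2025]. Suppose that the activation of layer $l$ is $\rho_l$-Lipschitz and fixes zero, and that each weight matrix is replaced by its rank-$k^l$ truncated SVD. Then

$$\|X^L-X_k^L\|_2\le \Lambda\Big(\sum_{l=1}^L\delta_l\Big)\|X^0\|_2,\qquad \Lambda=\prod_{l=1}^L\rho_l\sigma_1^l,\quad \delta_l=\frac{\sigma^l_{k^l+1}}{\sigma_1^l}. \tag{1}$$

This leaves two gaps. First, (1) sees only singular values. It charges every error the full amplification $\Lambda$, even when later layers suppress the neurons that carry it. Second, (1) concerns one compression rule and has no converse. It cannot tell us whether a large bound is due to the ranks, the rule, or the analysis.

We address both gaps by optimizing over all weights of the prescribed ranks. Our contributions are the following.

- **A smaller bound at the same ranks.** Under the hypotheses of (1), we construct low-rank weights achieving any error level above $\Gamma$, where $\Gamma\le\Lambda\max_l\delta_l$. In an explicit example, the coefficient in (1) is $L2^{L-1}$, truncated SVD incurs error $1$, and $\Gamma=2^{-L}$.
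- **A converse for every given network.** In the worst case over activations, no weights of these ranks beat $\Gamma$. This is exact for the activation class of (1), and for channel-wise activations acting across sufficiently many positions. For element-wise activations it holds up to a factor $4^L$.
- **Certified rank selection.** A forward and a backward pass reduce rank selection to independent thresholding in each layer. The theory also exploits monotone activations such as ReLU, if small skip matrices are allowed between the low-rank bottlenecks.

| Approach | Object of the guarantee | Uses interaction between layers | Matching converse for given weights |
|---|---|---|---|
| [Guo and Yu, 2025] | Truncated SVD | No | No |
| [Li *et al.*, 2021] | A given compressed network | Yes | No |
| [Drummond *et al.*, 2024] | A synthesized narrower network | Yes | No |
| This paper | The best weights of given ranks | Yes | Yes, in the settings above |

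Table 1: Worst-case output guarantees for compressed networks.

## 2 Related Work

### 2.1 Error Bounds and Rank Selection

Bounds of the form (1) come from a telescoping argument, which also underlies the perturbation lemma of [Neyshabur *et al.*, 2018] and the SVD compression in [Arora *et al.*, 2018]. [Liebenwein *et al.*, 2021] allocated ranks by minimizing the largest layer-wise error. [Zhang and Saab, 2025] proved recovery guarantees for data-driven compression of a layer under low-rank-plus-noise models. [Hamadouche and Hussain, 2026] compressed networks using empirical controllability and observability tests.

Semidefinite programs with neuron-wise multipliers were used by [Fazlyab *et al.*, 2019] to bound Lipschitz constants, and by [Li *et al.*, 2021] to bound pruning and quantization errors. [Drummond *et al.*, 2024] synthesized narrower networks from a convex sufficient condition. [Wang *et al.*, 2022] related such relaxations to Grothendieck's inequality, which we also use.

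### 2.2 Model Reduction

The closest ideas come from control theory. Optimal Hankel-norm approximation is the Eckart–Young theorem for linear systems [Glover, 1984]. [Kavranoğlu and Bettayeb, 1993] and [Beck *et al.*, 1996] characterized the reducibility of linear and uncertain systems through two Lyapunov inequalities with a coupling and a rank condition. [Chu and Glover, 1999] bounded reduction errors for systems with repeated scalar nonlinearities. Diagonal scaling tests are known to become exact when the uncertainty may be operator-valued [Shamma, 1994].

We borrow the pair of inequalities and this exactness principle. In those reduction results, the quantity reduced is the size of a realization. Here the layered architecture and all nonlinear neurons are kept, and the constraint is the rank of each weight matrix. Our one-layer step is a low-rank matrix completion in the tradition of [Parrott, 1978] and [van der Veen, 1996], and we prove the version we need. Table 1 places the result among guarantees for networks.

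## 3 Preliminaries

### 3.1 Problem Formulation

We compare two networks with the same input and activations:

$$X^l=a^l(W^lX^{l-1}),\qquad \hat X^l=a^l(\hat W^l\hat X^{l-1}),\qquad \hat X^0=X^0,\qquad 1\le l\le L.$$

Here $W^l\in\mathbb R^{d_l\times d_{l-1}}$ is nonzero, $X^l\in\mathbb R^{d_l\times m}$, and $d=\max_{0\le l\le L} d_l$. The case $m=1$ is the ordinary network. For $m>1$, the weights are shared across $m$ positions, as in a pointwise convolution. Features carry the Frobenius norm and inner product, and $\|X\|_S^2=\operatorname{tr}(X^TSX)$.

A $\rho_l$-Lipschitz activation can be written as $\tilde a(\rho_l\,\cdot)$ with $\tilde a$ 1-Lipschitz. We therefore absorb $\rho_l$ into $W^l$, so that $\Lambda=\prod_l\sigma_1^l$.

### 3.2 Activation Classes

The rows of each hidden layer $1\le l<L$ are partitioned into fixed *groups*. An activation is *admissible* if it acts separately on each group $g$, by a 1-Lipschitz map of $\mathbb R^{g\times m}$ that fixes zero. Different groups may use different maps. The last activation is any 1-Lipschitz map that fixes zero. Three cases are of particular interest:

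- One group per layer, with $m=1$, is the hypothesis of (1).
- Singleton groups with $m=1$ give element-wise activations.
- Singleton groups with $m>1$ give channel-wise activations, which may mix positions. An example is a nonexpansive depthwise convolution followed by ReLU.

For use in Section 4.3, one group per hidden layer may be declared an *identity group*, on which the activation must be the identity. All other groups are *ordinary*. Let $\mathcal D_l$ be the symmetric matrices that are block diagonal along the partition and are a multiple of the identity on each ordinary group.

For ranks $k=(k^1,\dots,k^L)$, the optimal worst-case error is

$$\mathrm{OPT}_m(k)=\inf_{\operatorname{rank}\hat W^l\le k^l}\ \sup_{a\text{ admissible},\,X^0\ne0}\frac{\|X^L-\hat X^L\|}{\|X^0\|}.$$

### 3.3 SVD and Low-Rank Approximation

We write $[M]_k$ for a rank-$k$ truncated SVD of $M$. By the Eckart–Young–Mirsky theorem, its spectral-norm error $\sigma_{k+1}(M)$ is the least possible at rank $k$. Singular values beyond the rank are zero. For symmetric $A$, let $n_-(A)$ be the number of negative eigenvalues. Throughout, $\delta=\max_l\delta_l$.

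## 4 Our Approach

### 4.1 The Optimal Error of Layer-Wise Rank-k Approximation

We attach two matrices to each layer. Informally, $S_l$ limits how large a signal can be when it reaches the layer, and $Q_l$ limits how much a change there can affect the output.

**Definition 1.** An *$\epsilon$-certificate for the ranks $k$* consists of symmetric $d_l\times d_l$ matrices $S_l,Q_l$ for $0\le l\le L$, belonging to $\mathcal D_l$ in the hidden layers, such that

- **(C1)** $0\preceq S_l\preceq Q_l$ for all $l$, with $S_0=\epsilon^2I$, $S_L=0$ and $Q_L=I$;
- **(C2)** $(W^l)^TS_lW^l\preceq S_{l-1}$ and $(W^l)^TQ_lW^l\preceq Q_{l-1}$ for $1\le l\le L$;
- **(C3)** $n_-\big(S_{l-1}-(W^l)^TQ_lW^l\big)\le k^l$ for $1\le l\le L$.

Let $\Gamma=\Gamma(k)$ be the infimum of the $\epsilon\ge0$ that have a certificate.

Enlarging $S_0$ and $Q_0$ shows that every $\epsilon>\Gamma$ has a certificate. The definition involves only the original weights, the partition and the ranks. Proofs for this section are in the appendix.

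**Theorem 1** (The output difference bound). *From any $\epsilon$-certificate one can construct matrices $\hat W^l$ of rank at most $k^l$ such that*
$$\|X^L-\hat X^L\|\le\epsilon\|X^0\|$$
*for every $m$, every input and all admissible activations. Hence $\mathrm{OPT}_m(k)\le\Gamma$.*

**Theorem 2** (Optimality for every given network). *Let $\hat W^l$ be any matrices of rank at most $k^l$.*

*(a) If $m\ge2d$, some unit input and admissible linear activations give $\|X^L-\hat X^L\|\ge\Gamma$. Consequently*
$$\mathrm{OPT}_m(k)=\Gamma .$$

*(b) If $m=1$ and all groups are ordinary, some unit input and admissible linear activations give $\|X^L-\hat X^L\|\ge4^{-L}\Gamma$. Consequently $4^{-L}\Gamma\le\mathrm{OPT}_1(k)\le\Gamma$.*

In case (a), protecting against all nonlinear activations thus costs no more than protecting against the linear ones. The next result compares $\Gamma$ with (1).

**Theorem 3** (The closed form for unrestricted activations). *For every partition, $\Gamma\le\Lambda\delta$, and the weights*
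$$\hat W^l=[W^l]_{k^l}\quad(l<L),\qquad \hat W^L=(1-\delta^2)[W^L]_{k^L}$$
*have error at most $\Lambda\delta\|X^0\|$. If each hidden layer is a single ordinary group, then $\mathrm{OPT}_m(k)=\Gamma=\Lambda\delta$ for every $m\ge1$.*

Under the hypotheses of (1) alone, the factor $\Lambda$ is therefore unavoidable for every weight sequence and every choice of low-rank replacements. Theorem 1 can remove it because common activations do not mix neurons.

The output bound gives loss bounds in the manner of Theorems 2 and 3 of [Guo and Yu, 2025].

**Corollary 1** (Loss error in classification and regression). *Let $m=1$ and let all inputs have norm at most $B$. The weights of Theorem 1 change the empirical loss by at most $\sqrt2B\epsilon$ for softmax cross-entropy, and by at most $B\epsilon$ for the loss $\|z-y\|_2$.*

### 4.2 Independent Layer-Wise Rank Selection

Condition (C3) is not convex. However, any solution of (C1) and (C2) is a certificate for the ranks that (C3) counts. This gives the following procedure.

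> **Algorithm 1: Two-Pass Rank Selection**
>
> **Input:** weights $W^l$ and a tolerance $\epsilon>0$.
>
> 1. Set $P_0=I$. For $l=1,\dots,L-1$, choose a positive definite $P_l\in\mathcal D_l$ with $P_l\succeq W^lP_{l-1}(W^l)^T$.
> 2. Set $S_l=\epsilon^2P_l^{-1}$ for $l<L$, and $S_L=0$.
> 3. Set $Q_L=I$. For $l=L-1,\dots,0$, choose $Q_l$ with $Q_l\succeq S_l$ and $Q_l\succeq(W^{l+1})^TQ_{l+1}W^{l+1}$, taking $Q_l\in\mathcal D_l$ if $l\ge1$.
> 4. Let $k^l$ be the number of singular values of $Q_l^{1/2}W^lP_{l-1}^{1/2}$ that exceed $\epsilon$.

**Proposition 1** (Soundness and completeness). *Every run of Algorithm 1 produces an $\epsilon$-certificate for its ranks. If $\epsilon>\Gamma(k)$, some run returns rank at most $k^l$ in every layer.*

Steps 1 and 3 only require upper bounds in $\mathcal D_l$ for a positive semidefinite matrix $A$. One can always use $\lambda_{\max}(A)I$. For singleton groups one can also use $\operatorname{diag}(\sum_j|A_{ij}|)$, raising zero entries slightly in Step 1 and taking the entrywise maximum with $S_l$ in Step 3. These inexpensive choices are valid but need not be optimal.

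### 4.3 Constructing the Low-Rank Weights

Given a certificate, put $R_l=Q_l-S_l$. For layer $l$, define

$$\Delta=S_{l-1}-(W^l)^TS_lW^l,\qquad R=R_{l-1},\qquad M=R_l^{1/2}W^l, \tag{2}$$

$$F=\Delta^{-1}+R^{-1},\qquad N=I-M(\Delta+R)^{-1}M^T,\qquad T=N^{-1/2}M\Delta^{-1}F^{-1/2}. \tag{3}$$

The compressed layer comes from one truncated SVD:

$$\hat M=N^{1/2}[T]_{k^l}F^{-1/2},\qquad \hat W^l=(R_l^{1/2})^{+}\hat M, \tag{4}$$

where $+$ denotes the pseudoinverse. If an inverse in (3) does not exist, we add $\eta I$ to both $\Delta$ and $R$ and take a limit point of $\hat M$ as $\eta\downarrow0$.

The same construction can exploit monotonicity. Call a channel-wise activation $a$ *firmly nonexpansive* if $2a-\mathrm{id}$ is admissible. For $m=1$, this means that $a(0)=0$ and all slopes lie in $[0,1]$, as for ReLU and tanh. Consider compressed networks

$$z^1=V^1X^0,\qquad z^{l+1}=A^lz^l+V^{l+1}a^l(U^lz^l),\qquad \hat X^L=a^L(U^Lz^L), \tag{5}$$

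where $z^l$ has $k^l$ rows. These are low-rank networks with an extra $k^{l+1}\times k^l$ skip matrix $A^l$ between bottlenecks.

For $L\ge2$, let $J=\binom II$ and define the doubled weights
$$JW^1,\qquad \tfrac12JW^lJ^T\ \ (1<l<L),\qquad \tfrac12W^LJ^T.$$
In each doubled hidden layer, let the first half be an identity group and let the second half consist of singletons. Write $\tilde\Gamma$ for the resulting value of Definition 1.

**Corollary 2** (Monotone activations). *Let $L\ge2$ and $k^l\le d_l$. Over firmly nonexpansive hidden activations, the infimum of the worst-case error ratio of the networks (5) is at most $\tilde\Gamma$ for every $m$, and equals $\tilde\Gamma$ for $m\ge4d$. Moreover, $\tilde\Gamma$ is at most the value $\Gamma$ for singleton groups.*

## 5 Performance Evaluation

Our evaluation is analytical. Both examples use singleton groups.

### 5.1 Separation from Spectral Bounds and Truncated SVD

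Let $L$ be even and $k^l=1$. Take $W^l=\operatorname{diag}(1,2,\frac18)$ for odd $l$ and $W^l=\operatorname{diag}(1,\frac18,2)$ for even $l$.

**Claim 1.** *For this network, the quantities in Table 2 have the stated values.*

| Quantity, for unit inputs | Value |
|---|---|
| Bound (1) | $L2^{L-1}$ |
| $\Lambda\delta$ | $2^{L-1}$ |
| $\Lambda\delta$ after any rescaling of the hidden neurons | at least $1/2$ |
| Error of truncated SVD with ReLU at the input $e_1$ | $1$ |
| $\Gamma=\mathrm{OPT}_1(k)$ | $2^{-L}$ |

Table 2: An exponential separation.

*Proof.* Each layer has $\sigma_1^l=2$ and $\sigma_2^l=1$, which gives the first two rows.

The product $\Pi=W^L\cdots W^1=\operatorname{diag}(1,2^{-L},2^{-L})$ is unchanged by rescaling hidden neurons. Both $\sigma_1$ and $\sigma_1\sigma_2$ are submultiplicative, so every rescaling has $\Lambda\ge1$ and $\Lambda^2\delta^L\ge2^{-L}$. Hence $(\Lambda\delta)^L\ge2^{-L}$.

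For the fourth row, the original network maps $e_1$ to $e_1$, while $[W^1]_1e_1=0$.

Finally, run Algorithm 1 with $\epsilon=2^{-L}$, $P_l=\prod_{j\le l}(W^j)^2$ and $Q_l=\prod_{j>l}(W^j)^2$. These choices are valid because $P_lQ_l=\Pi^2\succeq\epsilon^2I$. The matrix in Step 4 is $\Pi$, so every rank is one and $\Gamma\le2^{-L}$. Identity activations give $\mathrm{OPT}_1(k)\ge\sigma_2(\Pi)=2^{-L}$. Theorem 1 then gives equality. ∎

### 5.2 The Gap for Element-Wise Activations

The factor in Theorem 2(b) cannot be made subexponential.

**Claim 2.** *For every $L$ divisible by $3$, there are weights and ranks with $\Gamma\ge(9/8)^{L/6}\,\mathrm{OPT}_1(k)>0$.*

*Proof.* Take all ranks zero, so that $\hat X^L=0$. Let $w_1,w_2,w_3\in\mathbb R^2$ be unit vectors with sum zero. Repeat the following three matrices $L/3$ times: $(1,1)^T/\sqrt2$, the matrix with rows $w_i^T$, and $(1,1,1)$.

For $m=1$, the worst-case gain of a block is positive and at most
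$$\max_{\|x\|=1}\sum_i|\langle w_i,x\rangle|=\max_{\pm}\|\pm w_1\pm w_2\pm w_3\|=2.$$

For $m=2$, start from the row $(1,0)$. Let the first activation rotate the rows to obtain $I_2/\sqrt2$. Let the second rotate each resulting row $w_i^T/\sqrt2$ to $(1,0)/\sqrt2$, and let the third be the identity. The block outputs $(3/\sqrt2,0)$. By Theorem 1, $\Gamma\ge(3/\sqrt2)^{L/3}$. ∎

## 6 Final Remarks

We have replaced the spectral bound (1) by a quantity $\Gamma$ that accounts for the interaction between layers, and have constructed weights achieving every level above it. The quantity is exactly optimal in the settings of Theorems 2(a) and 3. For element-wise activations, it is optimal up to a factor depending only on depth.

Our converses range over a class of activations, so a fixed activation or a restricted data distribution may allow smaller errors. We have not treated biases or run experiments on trained models. The computational complexity of $\Gamma$ for general partitions, and the exact value of $\mathrm{OPT}_1$ for element-wise activations, remain open.

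## Ethical Statement

This work is theoretical and uses no data.

## Appendix: Proofs

### A.1 Proof of Theorem 1

**Lemma 1.** *Let $\Delta,R\succeq0$, $M^TM\preceq\Delta+R$ and $n_-(\Delta-M^TM)\le k$. Then some $\hat M$ of rank at most $k$ satisfies*
$$\|Mx-\hat My\|^2\le\|x\|_\Delta^2+\|x-y\|_R^2\qquad\text{for all }x,y. \tag{6}$$

*Proof.* First suppose that $\Delta,R\succ0$ and $M^TM\prec\Delta+R$. Define $F,N,T$ by (3), so that $N\succ0$. Put $C=M\Delta^{-1}F^{-1}=N^{1/2}TF^{-1/2}$. The Woodbury identity $\Delta^{-1}-\Delta^{-1}F^{-1}\Delta^{-1}=(\Delta+R)^{-1}$ gives

$$N^{1/2}(I-TT^T)N^{1/2}=N-CFC^T=I-M\Delta^{-1}M^T. \tag{7}$$

The negative eigenvalues of the last matrix correspond to the singular values of $M\Delta^{-1/2}$ above one. Their number is $n_-(\Delta-M^TM)\le k$. By Sylvester's law of inertia, $\sigma_{k+1}(T)\le1$.

Thus $\hat M=N^{1/2}[T]_kF^{-1/2}$ satisfies $(\hat M-C)F(\hat M-C)^T\preceq N$. Expanding and using (7), we obtain

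$$(M-\hat M)\Delta^{-1}(M-\hat M)^T+\hat MR^{-1}\hat M^T=I-N+(\hat M-C)F(\hat M-C)^T\preceq I.$$

So the block row $\big[(M-\hat M)\Delta^{-1/2},\ \hat MR^{-1/2}\big]$ is a contraction. Applying it to $(\Delta^{1/2}x,\ R^{1/2}(x-y))$ proves (6).

In general, replace $\Delta,R$ by $\Delta+\eta I,R+\eta I$. The strict inequalities now hold, and the number of negative eigenvalues has not increased. Setting $x=0$ in (6) shows that the resulting matrices $\hat M_\eta$ stay bounded as $\eta\downarrow0$. Any limit point has rank at most $k$ and satisfies (6). ∎

Now take a certificate, put $R_l=Q_l-S_l\succeq0$, and define
$$\Phi_l(X,Y)=\|X\|_{S_l}^2+\|X-Y\|_{R_l}^2.$$

*Activations do not increase $\Phi_l$.* In a hidden layer, $\Phi_l$ is a sum over groups. An ordinary group contributes a nonnegative combination of $\|X_g\|^2$ and $\|X_g-Y_g\|^2$. Neither term increases under a 1-Lipschitz map that fixes zero. The contribution of an identity group is unchanged. In the last layer, $\Phi_L(X,Y)=\|X-Y\|^2$, which also does not increase.

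*The linear step.* For the matrices in (2), condition (C2) gives $\Delta\succeq0$, and
$$\Delta+R-M^TM=Q_{l-1}-(W^l)^TQ_lW^l,\qquad \Delta-M^TM=S_{l-1}-(W^l)^TQ_lW^l.$$
By (C2) and (C3), Lemma 1 applies with $k=k^l$. Let $\hat W^l=(R_l^{1/2})^+\hat M$, which has rank at most $k^l$.

The vector $R_l^{1/2}(W^lx-\hat W^ly)$ is the orthogonal projection of $Mx-\hat My$ onto the range of $R_l$. Hence (6) gives
$$\|W^lx-\hat W^ly\|^2_{R_l}\le\|x\|^2_{S_{l-1}}-\|W^lx\|^2_{S_l}+\|x-y\|^2_{R_{l-1}}.$$
Summing over columns yields $\Phi_l(W^lX,\hat W^lY)\le\Phi_{l-1}(X,Y)$.

Chaining the two steps through all layers, we conclude that
$$\|X^L-\hat X^L\|^2=\Phi_L(X^L,\hat X^L)\le\Phi_0(X^0,X^0)=\epsilon^2\|X^0\|^2.\qquad∎$$

### A.2 Proof of Theorem 2

Fix the matrices $\hat W^l$, and set
$$Z_1=\begin{pmatrix}W^1\\ \hat W^1\end{pmatrix},\qquad Z_l=\begin{pmatrix}W^l&0\\0&\hat W^l\end{pmatrix}\ (l\ge2),\qquad H_L=\begin{pmatrix}I&-I\\-I&I\end{pmatrix}.$$
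For a hidden layer, let $\mathcal H_l$ be the space of symmetric $2d_l\times2d_l$ matrices whose four $d_l\times d_l$ blocks are block diagonal along the partition and scalar on ordinary groups. Consider the semidefinite program

$$t^*=\inf\big\{t:\ H_0=tI,\ \ H_l\in\mathcal H_l\ (1\le l<L),\ \ Z_l^TH_lZ_l\preceq H_{l-1}\ (1\le l\le L)\big\}. \tag{8}$$

Every feasible $H_l$ is positive semidefinite, by backward induction, so $t^*\ge0$. Choosing successively larger multiples of the identity shows that (8) is strictly feasible.

**Step 1: $\Gamma\le\sqrt{t^*}$.** Let $\epsilon>\sqrt{t^*}$. Mixing a nearly optimal point with a strictly feasible one, and then increasing $t$, gives a strictly feasible point with $t=\epsilon^2$. In particular, $H_l\succ0$ for $l<L$. For $1\le l\le L$, write
$$H_l=\begin{pmatrix}Q_l&B_l\\B_l^T&C_l\end{pmatrix},\qquad K_l=-C_l^{-1}B_l^T,\qquad S_l=Q_l-B_lC_l^{-1}B_l^T.$$
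The quadratic form $h_l$ of $H_l$ satisfies
$$h_l(x,0)=\|x\|_{Q_l}^2,\qquad \min_yh_l(x,y)=h_l(x,K_lx)=\|x\|_{S_l}^2.$$

Put $K_0=I$ and $S_0=\epsilon^2I$, and choose $Q_0$ dominating both $S_0$ and $(W^1)^TQ_1W^1$. Then (C1) holds, $S_l\succ0$ for $l<L$, and $S_l,Q_l\in\mathcal D_l$ in the hidden layers.

For $l\ge2$, testing the constraint in (8) on $(x,0)$ gives the inequality for $Q$ in (C2). Testing it on $(x,K_{l-1}x)$, or on $x$ when $l=1$, gives
$$h_l(W^lx,\hat W^lK_{l-1}x)\le\|x\|_{S_{l-1}}^2. \tag{9}$$
The left side is at least $\|W^lx\|_{S_l}^2$, which proves the inequality for $S$ in (C2).

On $\ker(\hat W^lK_{l-1})$, the left side of (9) equals $\|W^lx\|^2_{Q_l}$. So $S_{l-1}-(W^l)^TQ_lW^l$ is nonnegative on a subspace of codimension at most $k^l$. This proves (C3).

**Step 2: for $m\ge2d$, the error $\sqrt{t^*}$ is realized.** A strictly feasible semidefinite program with finite value has an attained dual optimum of the same value. For (8), this gives $G_0,\dots,G_{L-1}\succeq0$ with

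$$\operatorname{tr}G_0=1,\qquad G_l-Z_lG_{l-1}Z_l^T\perp\mathcal H_l\ \ (1\le l<L),\qquad \langle H_L,Z_LG_{L-1}Z_L^T\rangle=t^*. \tag{10}$$

Since $m\ge2d$, each $G_l$ factors as $Y_lY_l^T$ with $m$ columns. Take $X^0=Y_0$, which has norm one. For $l=1,\dots,L-1$ in turn, write
$$Z_lY_{l-1}=\binom{U}{\hat U},\qquad Y_l=\binom{X^l}{\hat X^l}.$$

If the layer has an identity group, (10) says that the rows of these two matrices belonging to that group have the same Gram matrix. After multiplying $Y_l$ on the right by an orthogonal matrix, we may assume that those rows coincide.

For an ordinary group $g$, (10) says that the pairs $(U_g,\hat U_g)$ and $(X^l_g,\hat X^l_g)$ have the same $2\times2$ Gram matrix. Hence a linear isometry on the span of the first pair sends it to the second. Extend this map by zero on the orthogonal complement in $\mathbb R^{g\times m}$. The result is a contraction of rank at most two.

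These maps form an admissible linear activation with $a^l(U)=X^l$ and $a^l(\hat U)=\hat X^l$. With $a^L=\mathrm{id}$, the last equation of (10) reads $\|X^L-\hat X^L\|^2=t^*$. Together with Step 1 and Theorem 1, this proves (a).

**Step 3: rounding to $m=1$.** We use the following result of [Krivine, 1977]; see also [Alon and Naor, 2006]. For finite families of unit vectors $(u_i)$ and $(v_j)$ in a real Hilbert space, there are jointly distributed random signs $\xi_i,\zeta_j$ such that
$$\mathbb E[\xi_i\zeta_j]=\langle u_i,v_j\rangle/\kappa,\qquad \kappa=\frac{\pi}{2\ln(1+\sqrt2)}<2.$$

Suppose all groups are ordinary, and take the construction of Step 2 with $m=2d$. Each hidden activation has the form
$$a^l=\sum_jp_j^l\langle q_j^l,\cdot\rangle,$$
with at most two terms per group. The matrices $p_j^l,q_j^l\in\mathbb R^{d_l\times m}$ have unit norm and are supported on the group of that term. Let $p^0=X^0$, and choose a unit $q^L$ with $\langle q^L,X^L-\hat X^L\rangle=\sqrt{t^*}$. Treating $j_0$ and $j_L$ as dummy indices, we have

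$$\langle q^L,X^L\rangle=\sum_{j_1,\dots,j_{L-1}}\ \prod_{l=1}^L\big\langle q^l_{j_l},W^lp^{l-1}_{j_{l-1}}\big\rangle, \tag{11}$$

and the same formula holds for $\hat X^L$ with $\hat W^l$.

Independently for each $l$, apply Krivine's result to two families: the normalized nonzero rows of all $q^l_j$, and those of all $p^{l-1}_j$. Replace each row by its length times its sign. This gives random vectors $\tilde q^l_j$ and $\tilde p^{l-1}_j$ with unchanged norms and supports. For every matrix $M$ of the right size,
$$\mathbb E\langle\tilde q^l_j,M\tilde p^{l-1}_{j'}\rangle=\kappa^{-1}\langle q^l_j,Mp^{l-1}_{j'}\rangle.$$

The maps $\tilde a^l=\frac12\sum_j\tilde p^l_j(\tilde q^l_j)^T$ are admissible for $m=1$, because each group has at most two terms. Run both networks with these activations and the unit input $\tilde p^0$, and let $e$ be the output difference. In the expansion (11) for these networks, factors with different $l$ are independent. Therefore
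$$\mathbb E\langle\tilde q^L,e\rangle=2^{1-L}\kappa^{-L}\sqrt{t^*}\ge4^{-L}\Gamma.$$
Some outcome has $\|e\|\ge4^{-L}\Gamma$, which proves (b). ∎

### A.3 Proof of Theorem 3

*The certificate.* Put $c_l=\prod_{j>l}(\sigma_1^j)^2$ and $Q_l=c_lI$. Let $S_l=\delta^2c_lI$ for $l<L$, and $S_L=0$. Conditions (C1) and (C2) hold with $\epsilon=\Lambda\delta$. The matrix in (C3) is $c_l\big((\delta\sigma_1^l)^2I-(W^l)^TW^l\big)$, which has at most $k^l$ negative eigenvalues. Hence $\Gamma\le\Lambda\delta$.

*The explicit weights.* Let $\phi(x,y)=\delta^2\|x\|^2+(1-\delta^2)\|x-y\|^2$. Admissible activations do not increase $\phi$. Write $W^l=A+E$ with $A=[W^l]_{k^l}$. The column spaces of $A$ and $E$ are orthogonal, as are their row spaces, and $\|E\|_2\le\delta\sigma_1^l$. Therefore
$$\phi(W^lx,Ay)=\delta^2\|Ax\|^2+\|Ex\|^2+(1-\delta^2)\|A(x-y)\|^2\le(\sigma_1^l)^2\phi(x,y).$$
It follows that $U=W^LX^{L-1}$ and $U'=[W^L]_{k^L}\hat X^{L-1}$ satisfy $\phi(U,U')\le\Lambda^2\delta^2\|X^0\|^2$. By convexity of the squared norm,
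$$\|X^L-\hat X^L\|^2\le\|U-(1-\delta^2)U'\|^2=\|\delta^2U+(1-\delta^2)(U-U')\|^2\le\phi(U,U').$$

*The lower bound.* Suppose each hidden layer is one ordinary group. It suffices to treat $m=1$, since we can pad the input with zero columns and apply activations column by column. We may assume $\delta>0$.

Fix any $\hat W^j$ of the prescribed ranks and a layer $l$ with $\delta_l=\delta$. The kernel of $\hat W^l$ meets the span of the top $k^l+1$ right singular vectors of $W^l$ nontrivially. So it contains a unit vector $z_l$ with $\|W^lz_l\|\ge\sigma^l_{k^l+1}$. For $j\ne l$, let $z_j$ be a top right singular vector of $W^j$.

Put $u_j=W^jz_j/\|W^jz_j\|$. Take $X^0=z_1$, $a^j=z_{j+1}u_j^T$ for $j<L$, and $a^L=\mathrm{id}$. Then $\hat X^{l-1}$ is a multiple of $z_l$, so $\hat X^L=0$. Meanwhile $\|X^L\|=\prod_j\|W^jz_j\|\ge\Lambda\delta$. Thus $\Lambda\delta\le\mathrm{OPT}_m(k)\le\Gamma\le\Lambda\delta$. ∎

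### A.4 Remaining Proofs

**Corollary 1.** For a label distribution $y$, the gradient of cross-entropy in the logits $z$ is $\operatorname{softmax}(z)-y$, which has norm at most $\sqrt2$. The regression loss is 1-Lipschitz in $z$. Apply Theorem 1 to each sample and average. ∎

**Proposition 1.** For $1\le l<L$, the inequalities $W^lP_{l-1}(W^l)^T\preceq P_l$ and $(W^l)^TS_lW^l\preceq S_{l-1}$ are equivalent: both say that $P_l^{-1/2}W^lP_{l-1}^{1/2}$ is a contraction. The rest of (C1) and (C2) holds by construction. The matrix in (C3) is congruent to
$$\epsilon^2I-P_{l-1}^{1/2}(W^l)^TQ_lW^lP_{l-1}^{1/2},$$
so Step 4 counts its negative eigenvalues.

For completeness, let $\Gamma(k)<\epsilon'<\epsilon$, and take the weights of Theorem 1 at level $\epsilon'$. For these weights, Step 2 of Section A.2 shows that $\sqrt{t^*}\le\epsilon'$. Step 1 then gives an $\epsilon$-certificate for $k$ with $S_l\succ0$ for $l<L$. Its matrices $Q_l$ and $P_l=\epsilon^2S_l^{-1}$ define the required run. ∎

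**Corollary 2.** Put $\psi^l=2a^l-\mathrm{id}$. With hidden activations $(\mathrm{id},\psi^l)$, the doubled network computes the same function as the original one. As $a^l$ ranges over the firmly nonexpansive activations, $(\mathrm{id},\psi^l)$ ranges over the admissible activations of the doubled layer.

Any replacement of rank at most $k^l$ for an interior doubled weight factors as $\binom{E^l}{U^l}\big(F^l\ \ \tfrac12V^l\big)$, with inner dimension $k^l$. In the first layer the right factor is just $V^1$, and in the last layer the left factor is just $U^L$. The signals between the factors satisfy
$$z^{l+1}=F^{l+1}E^lz^l+\tfrac12V^{l+1}\psi^l(U^lz^l).$$
This is (5) with $A^l=F^{l+1}E^l-\frac12V^{l+1}U^l$. Since $k^l\le d_l$, the product $F^{l+1}E^l$ can be any matrix, so every network (5) arises in this way. The first two assertions follow from Theorems 1 and 2(a).

Finally, the networks (5) include all ordinary low-rank networks, and firmly nonexpansive activations are admissible. Taking $m\ge4d$ gives $\tilde\Gamma\le\mathrm{OPT}_m(k)\le\Gamma$. ∎
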